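\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Finite-time Consensus Thresholds\\ for Max-min Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the threshold theorem of Shi and Johansson for max-min averaging without self-confidence. In this model each of $n$ nodes consults its $\mu$ nearest smaller and $\mu$ nearest larger neighbors, and moves to a weighted average of the lowest and highest states it sees, with a common weight $\alpha_k\in(0,1)$. The theorem says that finite-time consensus holds globally if $n\le\mu+1$, that it fails almost everywhere if $n>\mu+1$, and that asymptotic consensus holds if $\{\alpha_k\}$ is monotone. Our proof uses one monotonicity observation and decides every initial condition: consensus takes one step if fewer than $\mu$ nodes lie strictly between the extreme states, and is never reached in finite time otherwise. The same observation gives the threshold $2\mu$ for neighbors with distinct values. Examples disprove the authors' conjecture that asymptotic consensus holds for all weight sequences, and show that their sufficient condition for time-dependent quasi-strongly connected graphs fails as stated. We prove a corrected condition involving the weights of both the minimum and the maximum.
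\end{abstract}

\section{Introduction}

Repeated averaging is a basic model of agreement in networks \cite{degroot}. In models of opinions and flocks, the graph along which nodes average is often determined by their states, either through distance \cite{bht} or through rank \cite{birds}. The graph and the states then have to be analyzed together.

Shi and Johansson \cite{sj} studied an algorithm in which a node combines its own state with the smallest and largest states in its neighborhood. Their work also appeared in two conference parts \cite{acc}, and the time-dependent theory was continued with Xia \cite{sxj}. For rank-based graphs and no self-confidence, they found a sharp transition from finite-time to asymptotic consensus. It occurs at $n=\mu+1$ for nearest-neighbor graphs \cite[Theorem 8]{sj} and at $n=2\mu$ for nearest-value graphs \cite[Theorem 10]{sj}. We take this threshold result as the main theorem of \cite{sj}. Silvestre, Rosa, Hespanha and Silvestre \cite{s1,s2} later obtained results of the same kind for social networks and proposed other neighbor rules.

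The proof of \cite[Theorem 8]{sj} has several stages. For asymptotic consensus, it waits until the number of distinct states stabilizes, reduces to $\mu=1$ by a lemma comparing trajectories for different $\mu$, and iterates estimates for the resulting linear system. For the failure of finite-time consensus, it claims that a unique minimum and a unique maximum stay unique. That claim is false when other nodes are tied (Example 1 below).

In this paper, we remove these reductions and replace the claim. The only tool is that the two ends of a node's neighborhood are monotone functions of its state. A shortest interval containing $\mu$ nodes in its interior then obstructs finite-time consensus, whatever ties are present. Asymptotic consensus follows from a single inequality, valid for every $\mu$. No result is quoted in any proof.

Several ingredients have earlier sources. Order preservation is \cite[Lemma 2]{sj}, and the count for nearest-value graphs is an exact form of the count in \cite[Theorem 10]{sj}. Passing a limit from an extreme node to the next one is in the spirit of the convergence proof for Krause's model in \cite{bht}. The two-set count used for time-dependent graphs is a forward version of an argument of Charron-Bost, F\"ugger and Nowak \cite[Lemma 6]{cfn}. Our comparisons and corrections refer to the text of \cite{sj}. Of \cite{acc,sxj,s1,s2} we have consulted only the abstracts, so we claim no priority over them for the refinements and corrections.

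The paper proceeds as follows. Section 2 fixes the model. Section 3 contains the whole proof of the threshold theorems. Section 4, which is independent of it, treats time-dependent graphs. Section 5 gives the counterexamples, and Section 6 concludes.

\section{Problem Definition}

\subsection{Network}

The node set is $\mathcal V=\{1,\dots,n\}$ with $n\ge3$. At time $k$, node $i$ has a state $x_i(k)\in\mathbb R$ and a neighbor set $\mathcal N_i(k)$ that contains $i$. The digraph $\mathcal G_k$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(k)$.

\subsection{Algorithm}

Given weights $\eta_k,\alpha_k,\beta_k\ge0$ with sum one, the nodes update by
\begin{equation}\label{alg}
x_i(k+1)=\eta_kx_i(k)+\alpha_k\min_{j\in\mathcal N_i(k)}x_j(k)+\beta_k\max_{j\in\mathcal N_i(k)}x_j(k).
\end{equation}
As in \cite{sj}, the class $\mathcal A^*_{\rm ave}$ of averaging algorithms without self-confidence is given by $\eta_k=0$ and $\alpha_k\in(0,1)$ for all $k$. Put
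$$
h(k)=\min_i x_i(k),\qquad H(k)=\max_i x_i(k),\qquad \Phi(k)=H(k)-h(k).
$$
Since (\ref{alg}) takes convex combinations, the intervals $[h(k),H(k)]$ are nested.

\subsection{Problem}

\begin{defn}
A trajectory started at time $k_0\ge0$ reaches \emph{finite-time consensus} if $\Phi(k)=0$ for some $k$. It reaches \emph{asymptotic consensus} if all states tend to a common limit. Either property is \emph{global} if it holds for every $k_0$ and every $x(k_0)\in\mathbb R^n$.
\end{defn}

\section{State-dependent Graphs}

Throughout this section the algorithm belongs to $\mathcal A^*_{\rm ave}$, and $\mu\ge1$ is an integer.

\subsection{State-dependent Communication}

\begin{defn}
In the \emph{nearest-neighbor graph}, the neighbors of $i$ are $i$ itself, the $\mu$ nearest nodes with strictly smaller state, and the $\mu$ nearest nodes with strictly larger state. In the \emph{nearest-value graph}, they are $i$ itself and one node for each of the $\mu$ nearest smaller and $\mu$ nearest larger distinct states. If fewer than $\mu$ are available on one side, all are taken. Ties are broken arbitrarily.
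\end{defn}

Fix a time $k$, and call the numbers $x_j(k)$ \emph{values}. Two values are \emph{close} if fewer than $\mu$ nodes lie strictly between them. For the nearest-value graph, count distinct values instead of nodes. However ties are broken, a node with value $a$ has a neighbor with value $b$ exactly when $a$ and $b$ are close. Let $L(a)\le a\le R(a)$ be the smallest and largest values close to $a$. The update is then
$$
a\ \longmapsto\ f(a)=\alpha_kL(a)+(1-\alpha_k)R(a).
$$

\subsection{Basic Lemma}

\begin{lem}\label{mono}
For either graph, $L$ and $R$ are non-decreasing. Hence $a<b$ implies $f(a)\le f(b)$, with equality if and only if $L(a)=L(b)$ and $R(a)=R(b)$.
\end{lem}
{\it Proof.} Let $a<b$. If $R(a)\le b$, then $R(a)\le R(b)$. Otherwise the interval $(b,R(a))$ is contained in $(a,R(a))$, so $R(a)$ is close to $b$, and again $R(a)\le R(b)$. The argument for $L$ is symmetric. The last assertion holds because $0<\alpha_k<1$. \hfill$\square$

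\subsection{Convergence for Nearest-neighbor Graph}

The following statement contains all three parts of \cite[Theorem 8]{sj}.

\begin{thm}\label{nn}
Consider an algorithm in $\mathcal A^*_{\rm ave}$ on the nearest-neighbor graph.

(i) If fewer than $\mu$ nodes lie strictly between $h(k_0)$ and $H(k_0)$, consensus is reached in one step. In particular, finite-time consensus is global when $n\le\mu+1$.

(ii) Otherwise finite-time consensus fails. In particular, it fails for almost all initial values when $n>\mu+1$.

(iii) Asymptotic consensus is global if $\inf_k\alpha_k>0$ or $\sup_k\alpha_k<1$. In particular, it is global if $\{\alpha_k\}$ is monotone.
\end{thm}
{\it Proof.} (i) Any two values are close, so $L$, $R$ and $f$ are constant. At most $n-2$ nodes can lie strictly between the extremes, so the hypothesis always holds when $n\le\mu+1$.

(ii) Suppose that at some time two values $a<b$ have at least $\mu$ nodes strictly between them. Choose such a pair with $b-a$ smallest, and let $c$ be any value in $(a,b)$. By minimality, $c$ is close to both $a$ and $b$, while $a$ and $b$ are not close. Therefore
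$$
R(a)<b\le R(c),\qquad L(c)\le a<L(b).
$$
Lemma \ref{mono} gives $f(a)<f(c)<f(b)$. So at the next time there are again two values with at least $\mu$ nodes strictly between them. By induction this is true forever, and $\Phi$ never vanishes.

When $n>\mu+1$, this applies to every initial vector with distinct coordinates, that is, outside finitely many hyperplanes.

(iii) Replacing $x$ by $-x$ exchanges $\alpha_k$ and $1-\alpha_k$, so we may assume $\alpha_k\ge\varepsilon>0$. By Lemma \ref{mono}, the nodes can be numbered so that $x_1(k)\le\dots\le x_n(k)$ for all $k$. The sequence $x_n(k)$ is non-increasing and bounded, so it has a limit $z$. Consecutive states are close, whence $x_{i+1}(k+1)\le\alpha_kx_i(k)+(1-\alpha_k)x_n(k)$. Thus
$$
0\le\varepsilon\big(x_n(k)-x_i(k)\big)\le x_n(k)-x_{i+1}(k+1).
$$
If $x_{i+1}\to z$, the right side tends to zero, so $x_i\to z$. Descending from $i=n-1$ shows that all states tend to $z$.

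Finally, a monotone sequence in $(0,1)$ satisfies $\inf_k\alpha_k=\alpha_0>0$ or $\sup_k\alpha_k=\alpha_0<1$. \hfill$\square$

\begin{remark}
The argument in (iii) also gives a geometric rate. Suppose $\alpha_t\ge\varepsilon$ for all $t$. Fix $k$ and put $u_i(t)=H(k)-x_i(t)\ge0$ for $t\ge k$. The states of nodes $i$ and $\max\{i-\mu,1\}$ are close, so $u_i(t+1)\ge\varepsilon\,u_{\max\{i-\mu,1\}}(t)$. With $T=\lceil(n-1)/\mu\rceil$ we get $u_n(k+T)\ge\varepsilon^T\Phi(k)$, and hence $\Phi(k+T)\le(1-\varepsilon^T)\Phi(k)$.
\end{remark}

\subsection{Convergence for Nearest-value Graph}

The next statement contains \cite[Theorem 10]{sj}, where the bound on the number of steps is $\lceil\log_2(2\mu+1)\rceil$.

\begin{thm}\label{nv}
Consider an algorithm in $\mathcal A^*_{\rm ave}$ on the nearest-value graph, and let $m$ be the number of distinct initial values.

(i) If $m\le2\mu$, consensus is first reached after exactly $\big\lceil\log_2\frac{2\mu}{2\mu+1-m}\big\rceil$ steps. In particular, when $n\le2\mu$, finite-time consensus is global and takes at most $\lceil\log_2(2\mu)\rceil$ steps.

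(ii) If $m>2\mu$, finite-time consensus fails. In particular, it fails for almost all initial values when $n>2\mu$.

(iii) Asymptotic consensus is global if $\inf_k\alpha_k>0$ or $\sup_k\alpha_k<1$.
\end{thm}
{\it Proof.} Let $y_1<\dots<y_m$ be the current values. Then $L(y_p)=y_{\max\{p-\mu,1\}}$ and $R(y_p)=y_{\min\{p+\mu,m\}}$. By Lemma \ref{mono}, for $1\le p<m$ the values $y_p$ and $y_{p+1}$ merge exactly when
\begin{equation}\label{merge}
m-\mu\le p\le\mu.
\end{equation}
Put $D=2\mu+1-m$, so that consensus means $D=2\mu$.

If $D\le0$, no $p$ satisfies (\ref{merge}), and $m$ never changes. This proves (ii), since $m=n$ almost everywhere.

If $1\le D\le\mu$, exactly $D$ indices satisfy (\ref{merge}), so $D$ doubles. If $D>\mu$, all of them do, so $D$ becomes $2\mu$. Each step therefore replaces $D\ge1$ by $\min\{2D,2\mu\}$, which proves (i).

The proof of Theorem \ref{nn}(iii) applies unchanged and gives (iii). \hfill$\square$

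\section{Time-dependent Graphs}

We now allow general weights in (\ref{alg}), and take the graphs $\mathcal G_k$ to be given in advance. A digraph is \emph{quasi-strongly connected} if it has a \emph{center}, a node from which all nodes can be reached. It is \emph{strongly connected} if every node is a center. A \emph{window} is a set of $B$ consecutive times, where $B\ge1$ is fixed, and its graph is the union of the corresponding $\mathcal G_k$.

Suppose that every window has a quasi-strongly connected graph. Theorem 4 of \cite{sj} asserts global asymptotic consensus if $\eta_k>0$ and the products of the $\alpha_k$ over successive blocks of length $(n-1)^2B$ have a divergent sum, or if the same holds for the $\beta_k$. Example 3 shows that this is false. The symmetric case of the proof in \cite{sj} needs $\beta_k$ where the first case needs $\alpha_k$.

Part (i) below is a corrected version, with shorter blocks. Part (ii) gives \cite[Theorem 5]{sj}. Put
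$$
T=(n-1)B,\qquad a_s=\prod_{k=sT}^{(s+1)T-1}\alpha_k,\qquad b_s=\prod_{k=sT}^{(s+1)T-1}\beta_k.
$$

\begin{thm}\label{td}
Algorithm (\ref{alg}) achieves global asymptotic consensus in each of the following cases.

(i) Every window has a quasi-strongly connected graph, and $\sum_s\min\{a_s,b_s\}=\infty$.

(ii) Every window has a strongly connected graph, and $\sum_s\max\{a_s,b_s\}=\infty$.
\end{thm}
{\it Proof.} Fix a block starting at time $sT\ge k_0$, and write $h,H,\Phi$ for the quantities at that time. Let $P$ and $Q$ consist of the nodes with $x_i(sT)\le(h+H)/2$ and $x_i(sT)\ge(h+H)/2$, respectively. At each step, add to each set all nodes that currently have a neighbor in it. For $t\ge sT$ and $j\in\mathcal N_i(t)$, including $j=i$, equation (\ref{alg}) gives
$$
H-x_i(t+1)\ge\alpha_t\big(H-x_j(t)\big),\qquad x_i(t+1)-h\ge\beta_t\big(x_j(t)-h\big).
$$
By induction, at the end of the block we have $H-x_i\ge a_s\Phi/2$ on $P$ and $x_i-h\ge b_s\Phi/2$ on $Q$.

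The block consists of $n-1$ windows. A proper subset of $\mathcal V$ that contains a center of a window has an outgoing arc in that window, and so gains a node. In case (ii), both sets start nonempty, so both end up equal to $\mathcal V$.

In case (i), at least one does. Otherwise, since $P\cup Q=\mathcal V$, one of the two sets grows in every window. Then $|P|+|Q|$ ends up at least $n+(n-1)$, which is impossible for two proper subsets.

Hence $\Phi((s+1)T)\le(1-c_s/2)\Phi(sT)$, where $c_s=\min\{a_s,b_s\}$ in case (i) and $c_s=\max\{a_s,b_s\}$ in case (ii). Since $\sum_sc_s=\infty$, the nested intervals $[h(k),H(k)]$ shrink to a point. \hfill$\square$

\section{Numerical Examples}

The three examples below are exact calculations.

\medskip
\noindent{\bf Example 1.} Take the nearest-neighbor graph with $n=5$, $\mu=2$, $\eta_k=0$ and $\alpha_k=1/2$. One step gives
$$
(0,1,2,2,3)\ \longmapsto\ (1,1,\tfrac32,\tfrac32,\tfrac52).
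$$
Both extremes start out unique, but the minimum does not stay unique. This contradicts the claim in the proof of \cite[Theorem 8(ii)]{sj}. Two nodes remain strictly between the extremes, as the proof of Theorem \ref{nn}(ii) requires.

\medskip
\noindent{\bf Example 2.} Remark 6 of \cite{sj} conjectures that every algorithm in $\mathcal A^*_{\rm ave}$ reaches asymptotic consensus on the nearest-neighbor graph. This fails for every $n>\mu+1$. Place one node at $a$, one at $b$, and the other $n-2\ge\mu$ nodes at $c\in(a,b)$. This pattern persists, and the gaps $p=c-a$ and $q=b-c$ obey
$$
p(k+1)=(1-\alpha_k)q(k),\qquad q(k+1)=\alpha_kp(k).
$$
Choose $\alpha_{2j}=1-2^{-j-2}$ and $\alpha_{2j+1}=2^{-j-2}$. Then for every $J$,
$$
p(2J)=p(0)\prod_{j=0}^{J-1}\big(1-2^{-j-2}\big)^2\ge p(0)/4.
$$
So the hypothesis of Theorem \ref{nn}(iii) cannot simply be dropped.

\medskip
\noindent{\bf Example 3.} Let $n=3$, and let the fixed graph have arcs from node $1$ to nodes $2$ and $3$, besides the loops. Take $\eta_k=\alpha_k=1/2$ and $\beta_k=0$. All hypotheses of \cite[Theorem 4]{sj} hold, yet $(1,0,0)$ is a fixed point of (\ref{alg}).

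\section{Conclusions}

For max-min averaging without self-confidence, both thresholds follow from the monotonicity of the two ends of a neighborhood. Under the nearest-neighbor rule, finite-time consensus is decided by the number of nodes strictly between the extremes. Under the nearest-value rule, it is decided by the number of distinct values. Asymptotic consensus holds under both rules when $\alpha_k$ stays away from $0$ or stays away from $1$. We have not determined exactly which weight sequences give asymptotic consensus.

\end{document}
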